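# Observability Conditions and Optimal Error Rates for Visual Pose Estimation under Random Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the best attainable accuracy of visual pose tracking depends on the number of markers. The target is a rigid body with known markers, driven by white-noise accelerations whose covariance is known, nondegenerate, and isotropic in translation. The marker bearings are measured in white noise of level $\varepsilon\to0$. At any fixed positive time, the optimal pose error has order $\varepsilon^{3/4}$ in probability with three non-collinear markers, $\varepsilon^{3/16}$ with two, and $\varepsilon^{3/64}$ with one. No initial estimate is needed. The only exceptions are layouts on explicit axes through the center of mass, where either no estimator is consistent or the rates hold up to a half-turn. These results follow from a general theorem for analytic systems with nondegenerate noise in the highest derivative. If a rank test on iterated quadratic variations of the output fails, no estimator is consistent. If it succeeds, the number of iterations gives the exact error exponent for estimation up to discrete symmetries.

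## I. Introduction

Docking, inspection, and capture require a vehicle to follow the pose of a target from a few visible markers. In a single image, three markers leave up to four poses, and one or two leave a continuum. Trackers therefore combine the images with a motion model, in which unmodeled forces are usually represented by white process noise.

Andrews and Morgansen [1] study such a tracker. They analyze three markers with the Lie derivative test of [2], argue that a prior estimate can replace a fourth marker, and regard the two-marker interval of their simulation as unobservable. They close by asking how markers should be placed, and suggest that a physical motion model might preserve accuracy with far fewer of them. The present paper settles these questions at the level of small-noise error exponents.

Deterministic analyses do not decide the matter. Existing results treat a single image [3], measured velocities [4], or unknown smooth inputs [5]. With unknown smooth forces, two markers cannot suffice, since any rotation about the line joining them is invisible. Random forces behave differently. A point at range $\lambda$ with isotropic acceleration noise $\sigma$ has a bearing rate whose quadratic variation grows at rate $\sigma^2/\lambda^2$ in each direction, so the fluctuations reveal the range. The recovered signal has fluctuations of its own, which can reveal further coordinates.

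The question of when a filter becomes exact as the measurement noise vanishes was treated for linear systems in [6] and for nonlinear systems in [7], [8]. Quadratic variation is known to be informative in noise-free filtering [9], and it was used to choose between branches of a non-injective output in [10]. The closest earlier work is that of Picard [11], who jointly estimates a noisily observed semimartingale and its quadratic variation, obtaining a filter with two time scales. In statistics, the corresponding step is volatility estimation from noisy data [12], [13], and a second step without measurement noise appears in [14]. To the best of my knowledge, matching upper and lower filtering bounds for an arbitrary number of steps have not been obtained before.

The first contribution is such a result. For an analytic system with known nondegenerate white noise in its $k$th derivative, a rank test defines an integer $d$, called the depth. When $d$ is finite, the optimal configuration error, up to discrete symmetries, has order $\varepsilon^{(2k-1)/(2k)^{d+1}}$ in probability. Otherwise no estimator is consistent. The test uses the bracket that generates the observation space of a gradient control system [15]. The estimator iterates a form of pre-averaging [12]. The lower bound adapts the idea of coupling by feedback from ergodic theory [16].

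The second contribution is the computation of the depth for every marker layout on a rigid body with isotropic translational noise. Apart from the special axes identified in Theorem 2, the optimal orders are as follows.

| Markers | Depth | Pose error | Velocity error |
|---|---|---|---|
| Three or more, not collinear | 0 | $\varepsilon^{3/4}$ | $\varepsilon^{1/4}$ |
| Two or more, collinear | 1 | $\varepsilon^{3/16}$ | $\varepsilon^{1/16}$ |
| One | 2 | $\varepsilon^{3/64}$ | $\varepsilon^{1/64}$ |

Thus the motion model can replace markers, but each marker removed below three takes a fourth root of the error.

Section II gives the model, and Section III states the general theorem. Section IV applies it to bearings. Sections V and VI prove its upper and lower bounds. Section VII revisits the example of [1], and Section VIII concludes.

## II. Stochastic Motion Framework

### Rigid Body Dynamics

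Let $r\in\mathbb R^3$ be the target's center of mass in the camera frame, $R\in SO(3)$ its relative attitude, and $\omega$ its relative angular velocity in body coordinates. On a fixed interval $[0,T]$, with $T>0$, the motion obeys

$$
\dot R=R[\omega]_\times,\qquad d\dot r=f_t\,dt+\sigma\,dW^r,\qquad d\omega=g_t\,dt+\Lambda^{1/2}dW^\omega. \tag{1}
$$

Here $W^r,W^\omega$ are independent Brownian motions, $\sigma>0$, and $\Lambda$ is a constant positive definite matrix. The drifts $f,g$ are progressively measurable and almost surely square integrable. They include the gyroscopic terms, external forces, and camera motion. The process noise in [1] corresponds to $\Lambda=\sigma_\omega^2I$. Isotropic torque noise on a body with inertia $J$ gives $\Lambda$ proportional to $J^{-2}$.

The markers are known distinct body points $a_1,\dots,a_m$, with positions $p_i=r+Ra_i$. The output is

$$
h(r,R)=(u_1,\dots,u_m),\qquad u_i=p_i/|p_i|. \tag{2}
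$$

The motion is assumed to remain in the connected set of poses with all $p_i\ne0$.

### General Model

Let $Q$ be a connected real-analytic embedded submanifold of a Euclidean space, of dimension $n\ge1$. Let $h$ be an analytic vector-valued function on $Q$. Let $E_i$ be finitely many analytic vector fields that span every tangent space.

An adapted process $q_t\in Q$ has *order* $k\ge1$ if, for every smooth $F$, the path $F(q_t)$ is $C^{k-1}$ and

$$
d\big[F(q_t)^{(k-1)}\big]=b^F_t\,dt+\sum_i(E_iF)(q_t)\,dW^i_t, \tag{3}
$$

where $b^F$ is progressively measurable and $\int_0^T|b^F_t|^2dt<\infty$ almost surely. Elliptic diffusions have order one. System (1) has order two, with $q=(r,R)$. Its noise fields are the translations $\sigma e_i$ and the body rotations $\Lambda^{1/2}e_i$.

The measurement is

$$
dY_t=h(q_t)\,dt+\varepsilon\,dB_t, \tag{4}
$$

where the Brownian motion $B$ is independent of the signal's filtration. The law of the signal does not depend on $\varepsilon$. This is the usual continuous model of frames with spacing $\Delta t$ and noise variance $\varepsilon^2/\Delta t$.

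An *estimator* is a measurable function of $(Y_t)_{t\le T}$, which may depend on $\varepsilon$. The notation $X_\varepsilon=O_P(r_\varepsilon)$ means that $X_\varepsilon/r_\varepsilon$ is bounded in probability as $\varepsilon\to0$.

## III. Nonlinear Observability

### Rank Condition

For vector-valued functions, define the bracket

$$
\Gamma(F,G)=\sum_i(E_iF)(E_iG)^\top.
$$

It is the covariation rate of the processes in (3). It is also the inner product of gradients for an analytic Riemannian metric, called here the *noise metric*. Listing matrices by their entries, set

$$
\Phi_0=h,\qquad \Phi_{j+1}=\big(\Phi_j,\Gamma(\Phi_j,\Phi_j)\big),\qquad \rho_j=\max_Q\operatorname{rank}D\Phi_j .
$$

The *depth* $d$ is the least $j$ with $\rho_j=n$, or $\infty$ if there is none.

By the chain rule, the bracket of two smooth functions of $\Phi_j$ is a smooth function of $\Phi_{j+1}$. If $\rho_{j+1}=\rho_j$, then $\Phi_{j+1}$ and all its successors are functions of $\Phi_j$ on some open set. By analyticity the rank never increases again, so the test ends within $n$ steps.

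A point is *regular* if $D\Phi_j$ has rank $\rho_j$ there for all $j\le n+1$. The regular points form an open set of full measure. A *local symmetry* is an isometry $\varphi$ of the noise metric, between connected open subsets of $Q$, with $h\circ\varphi=h$.

The relevant time scales are

$$
\tau_j=\varepsilon^{2/(2k)^{j+1}},\qquad\text{so that}\qquad \tau_0^{2k}=\varepsilon^2,\quad \tau_{j+1}^{2k}=\tau_j. \tag{5}
$$

**Theorem 1.** *Consider (3)–(4) under the assumptions of Section II. The statements about velocity apply when $k\ge2$.*

*(a) If $d<\infty$, there is an estimator $(\hat q,\hat v)$ such that*

$$
|\hat q-\varphi(q_T)|=O_P\big(\tau_d^{k-1/2}\big),\qquad |\hat v-D\varphi(q_T)\dot q_T|=O_P\big(\tau_d^{k-3/2}\big)
$$

*for some local symmetry $\varphi$, which may depend on the outcome and on $\varepsilon$. The estimator uses $h,\Gamma,k,\varepsilon$, but neither the drift nor the initial law.*

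*(b) If $d<\infty$, then for every estimator and every $c_\varepsilon\to0$,*

$$
P\big(|\hat q-q_T|\le c_\varepsilon\tau_d^{k-1/2}\big)\to0,\qquad P\big(|\hat v-\dot q_T|\le c_\varepsilon\tau_d^{k-3/2}\big)\to0.
$$

*(c) If $d=\infty$, then $P(|\hat q-q_T|\le c_\varepsilon)\to0$ for every estimator and every $c_\varepsilon\to0$.*

*Parts (b) and (c) hold even if the estimator knows the law of the signal and its exact trajectory up to a fixed time before $T$.*

The proof is in Sections V and VI. It also gives (b) for the symmetry-invariant quantity $\Phi_d(q_T)$ and its time derivative, so the lower bound is not caused by the ambiguity in (a). The next lemma describes that ambiguity.

**Lemma 1.** *Let $d<\infty$ and $\Psi=\Phi_{d+1}$. For almost every $q$, each $q'$ with $\Psi(q')=\Psi(q)$ equals $\varphi(q)$ for a local symmetry $\varphi$, and $D\Phi_d(q')$ is injective. In particular, these points form a closed discrete set.*

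*Proof.* Let $q$ be regular, and choose $n$ components $F$ of $\Phi_d$ that are coordinates near $q$. The matrix $\Gamma(F,F)$ is nonsingular at $q$ and is part of $\Psi$. It is therefore nonsingular at $q'$, so $F$ also gives coordinates near $q'$.

Fix a countable base of $Q$. For each choice of $F$ and each pair of basic sets $V,V'$ on which $F$ is a chart, consider $\varphi=(F|_{V'})^{-1}\circ F|_V$. On each component of its domain, the analytic map $\Psi\circ\varphi-\Psi$ vanishes either identically or on a null set. Discard these countably many null sets.

For every remaining $q$, each $q'$ is $\varphi(q)$ for a map with $\Psi\circ\varphi=\Psi$ near $q$. This map preserves $h$, the coordinates $F$, and the inverse metric matrix $\Gamma(F,F)$. Hence it is a local symmetry. ∎

### Local Model

The following form of Girsanov's theorem is used [17, Ch. 7], [18]. Let $W$ be a Brownian motion, let $Z$ be measurable at its initial time, and let $b$ be progressively measurable with $\int|b|^2dt<\infty$ almost surely. Then the law of $(Z,W+\int b\,dt)$ is absolutely continuous with respect to that of $(Z,W)$, and

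$$
\text{its relative entropy is at most }\ \tfrac12\,\mathbb E\int|b|^2dt. \tag{6}
$$

Take a chart $x$ onto an open box, and a smaller open box $U$ with compact closure inside it. Let $L(x)$ be the lower triangular Cholesky factor of $\Gamma(x,x)$. Extend $L$ and $h$ from $U$ to $\mathbb R^n$ by composing them with a smooth saturation in each coordinate separately. Then $L$, $L^{-1}$, and $h$ belong to $C_b^\infty$, the class of bounded smooth functions with all derivatives bounded.

For $0<s<T$, define a reference law $P^*$ as follows. The trajectory before time $s$ and the noise $B$ have their original law. After time $s$,

$$
dx^{(k-1)}=L(x)\,dW,\qquad dY=h(x)\,dt+\varepsilon\,dB. \tag{7}
$$

The initial values of $x,\dots,x^{(k-1)}$ are those of the trajectory at time $s$ if $q_s\in U$, and zero otherwise.

**Lemma 2.** *On the event $G_s=\{q_t\in U\text{ for }s\le t\le T\}$, the law of the trajectory and $B$ is absolutely continuous with respect to $P^*$. Moreover, $q_T$ has a density.*

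*Proof.* Until the exit from $U$, equation (3) reads $dx^{(k-1)}=b\,dt+S\,dW$ with $SS^\top=LL^\top$. By Lévy's theorem, $d\widetilde W=L^{-1}S\,dW$ is Brownian up to that time. After the exit, continue with independent noise and zero drift. The resulting process is the strong solution of (7) driven by $\widetilde W+\int L^{-1}b\,dt$. Girsanov's theorem gives the first claim.

The noise fields of (7) and their iterated Lie brackets with its drift span all $kn$ state directions. Hence $x_T$ has a density under $P^*$ by Hörmander's theorem [19]. Finally, $G_s$ increases to $\{q_T\in U\}$ as $s\uparrow T$, and countably many boxes cover $Q$. ∎

The laws in Lemma 2 do not depend on $\varepsilon$. Consequently, probabilities tending to zero and $O_P$ bounds transfer from $P^*$ to $P$ on $G_s$. Since $q_T$ is almost surely regular, it suffices to prove such statements under $P^*$, for boxes around regular points and for $s$ close to $T$.

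## IV. Unit Vector Measurements

For (1)–(2), the brackets of the marker positions are

$$
\Gamma(p_i,p_i)=RC_iR^\top,\qquad C_i=\sigma^2I+[a_i]_\times\Lambda[a_i]_\times^\top. \tag{8}
$$

If $a_i\ne0$, then $C_i$ has the simple eigenvalue $\sigma^2$ along $a_i$. Its other eigenvalues are $\sigma^2+|a_i|^2\gamma_1$ and $\sigma^2+|a_i|^2\gamma_2$, where $\gamma_1,\gamma_2>0$ are the eigenvalues of the quadratic form $\Lambda$ on $a_i^\perp$.

Call a body line through the center of mass a *blind axis* if the quadratic form $\Lambda$ is isotropic on its normal plane. These planes are the central circular sections of an ellipsoid. There are two blind axes if $\Lambda$ has distinct eigenvalues, and one if exactly two eigenvalues coincide. Every axis is blind if $\Lambda$ is scalar. A marker at the center of mass thus always lies on a blind axis.

### Zeroth Order Bracket

**Lemma 3.** *If the markers are not collinear, then $d=0$.*

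*Proof.* Choose three non-collinear markers and a pose in which they are equidistant from the camera. A rigid variation that fixes their bearings has $\delta p_i=s_ip_i$. Rigidity gives

$$
0=(p_i-p_j)\cdot(s_ip_i-s_jp_j)=\tfrac12(s_i+s_j)|p_i-p_j|^2 .
$$

All three $s_i$ therefore vanish, and so does the variation. ∎

Full rank at every pose is asserted in [1, Theorem 3], but it fails on the classical danger cylinder [20]. Only generic rank is needed here.

### First Order Bracket

**Lemma 4.** *If $m\ge2$ and the markers lie on a line that is not a blind axis, then $d=1$.*

*Proof.* Rotation about the marker line fixes $h$, so $d\ge1$.

Put $\nu=a_2-a_1$. At least one of $C_1,C_2$ does not commute with $[\nu]_\times$. Indeed, suppose that $a_i\ne0$ and that $C_i$ commutes with it. The simple eigenspace $\mathbb Ra_i$ is then invariant under $[\nu]_\times$, so $a_i\parallel\nu$. Also, $C_i$ is scalar on $\nu^\perp$. The marker line would then be blind. Relabel so that

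$$
\dot C:=[\nu]_\times C_1-C_1[\nu]_\times\ne0 .
$$

Use the coordinates $(\lambda,u_1,R)$, with $p_1=\lambda u_1$ and $p_2=\lambda u_1+R\nu$. With $\Pi=I-u_1u_1^\top$,

$$
M:=\Gamma(u_1,u_1)=\lambda^{-2}\,\Pi RC_1R^\top\Pi .
$$

The functions $u_1$, $u_2$, $(\operatorname{tr}M)^{-1/2}$, and $M/\operatorname{tr}M$ are smooth functions of $\Phi_1$. They extend smoothly to $\lambda=0$. There, a variation annihilated by the first three has $\delta u_1=0$, $\delta\lambda=0$, and $\delta(R\nu)=0$. It is thus a multiple of the spin $\delta R=R[\nu]_\times$.

The fourth function annihilates this spin only if the forms $\dot C$ and $C_1$ are proportional on $(R^\top u_1)^\perp$. If that held on every plane, the ratio $\xi^\top\dot C\xi/\xi^\top C_1\xi$ would be constant on $\mathbb R^3\setminus\{0\}$. Since $\operatorname{tr}\dot C=0$, this would give $\dot C=0$.

The four functions therefore have rank six at some point with $\lambda=0$, and hence at nearby poses with $\lambda>0$. ∎

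### Second Order Bracket

**Lemma 5.** *If there is one marker and it lies on no blind axis, then $d=2$.*

*Proof.* Use coordinates $(p,R)$ for the marker position and the attitude. Write $p=z(y,1)$ with $y\in\mathbb R^2$ and $z>0$. Put $G=RC_1R^\top$ and $K=[\,I_2\ \ {-y}\,]$. Then $Dy=K/z$, and

$$
M:=\Gamma(y,y)=z^{-2}KGK^\top,\qquad \det M=z^{-6}(\det G)\,p^\top G^{-1}p .
$$

The map $\Phi_1$ is a function of $y$ and the symmetric $2\times2$ matrix $M$. Thus $\rho_1\le5$.

Let $\Gamma^0(F,F')=(D_pF)\,G\,(D_pF')^\top$ be the part of the bracket that differentiates only in $p$. Since $Kp=0$, one has $\Gamma^0(y,p^\top G^{-1}p)=0$, and so

$$
\Gamma^0(y,\log\det M)=-6z^{-2}KGe_3 .
$$

This is homogeneous of degree $-2$ in $p$. The rest of $\Gamma(y,\log\det M)$ differentiates $\log\det M$ in $R$ and has degree $-1$. Therefore, as $\lambda\downarrow0$,

$$
\big(y,\ \lambda^2M,\ \lambda^2\Gamma(y,\log\det M)\big)(\lambda p,R)\ \longrightarrow\ \big(y,\ z^{-2}KGK^\top,\ -6z^{-2}KGe_3\big)
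$$

locally in $C^1$. The left side consists of smooth functions of $\Phi_2$. It suffices to show that the limit has rank six somewhere.

On the fiber $y=0$, the limit gives every entry of $H=G/z^2$ except $H_{33}$. Choose $R$ so that $H$ is diagonal. Its diagonal entries are distinct, by (8) and the hypothesis. A variation within the fiber gives

$$
\delta H=-2(\delta z/z)H+\Omega H-H\Omega,\qquad \Omega=\delta R\,R^\top .
$$

The condition $\delta H_{11}=0$ forces $\delta z=0$. The off-diagonal entries are $\Omega_{ij}(H_{jj}-H_{ii})$, and their vanishing forces $\Omega=0$. ∎

### Observability Conditions

**Lemma 6.** *Suppose that no blind axis contains all the markers. If they lie on a principal axis of $\Lambda$ through the center of mass, the local symmetries are the identity and the body half-turn about that axis. Otherwise the identity is the only local symmetry.*

*Proof.* The noise metric is the product of a Euclidean metric and a left-invariant metric on $SO(3)$. Lift a local symmetry to $\mathbb R^3\times S^3$. An isometry between connected open subsets of a complete, simply connected, analytic Riemannian manifold extends to a global isometry [21, Ch. VI, §6].

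A geodesic of this product is minimizing for all time exactly when its $S^3$ component is constant. The extension therefore preserves the Euclidean directions and their orthogonal complement. Locally it has the form $(r,R)\mapsto(Ar+c,\psi(R))$, with $A$ orthogonal.

Preservation of the $i$th bearing gives the polynomial identity

$$
\big(Ap+c+\psi(R)a_i-ARa_i\big)\times p=0
$$

in $p$. Its quadratic part gives $A=\pm I$, and its linear part gives $c+\psi(R)a_i=ARa_i$. Bearings are directed, so $A=I$. Some $a_i$ is nonzero, and $|Ra_i-c|=|a_i|$ on an open set of attitudes, so $c=0$. Thus $\psi(R)a_i=Ra_i$ for every $i$.

If two of the $a_i$ are linearly independent, then $\psi(R)=R$. Otherwise they lie on an axis $\mathbb R\nu$, and $R^\top\psi(R)$ is a rotation about $\nu$. The isometry preserves $R\nu$, and hence also

$$
\Gamma(R\nu,R\nu)=R[\nu]_\times\Lambda[\nu]_\times^\top R^\top. \tag{9}
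$$

This matrix has distinct eigenvalues because the axis is not blind. The rotation angle is therefore $0$ or $\pi$, and it is constant by continuity. The half-turn is an isometry exactly when it commutes with $\Lambda$, that is, when $\nu$ is an eigenvector of $\Lambda$. ∎

An error order is called *optimal* if it is attained as in Theorem 1(a) and is a lower bound as in Theorem 1(b).

**Theorem 2.** *Consider (1), (2), and (4), with known $\sigma$, $\Lambda$, and markers.*

*(a) If all markers lie on one blind axis, no pose estimator is consistent as $\varepsilon\to0$.*

*(b) Otherwise, let $d=0$ for non-collinear markers, $d=1$ for two or more collinear markers, and $d=2$ for one marker. The optimal pose and velocity errors at time $T$ have orders*

$$
\varepsilon^{3/4^{d+1}}\qquad\text{and}\qquad\varepsilon^{1/4^{d+1}},
$$

*and are attained without knowledge of the drift or the initial state. If all markers lie on a principal axis of $\Lambda$ through the center of mass, the errors are measured up to the half-turn about that axis.*

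*Proof.* In case (a), let $\nu$ be a unit vector along the axis. The output is a function of $(r,R\nu)$. Moreover, $\Gamma(r,r)=\sigma^2I$, $\Gamma(r,R\nu)=0$, and (9) is a constant multiple of $I-(R\nu)(R\nu)^\top$. By induction, every $\Phi_j$ is a function of $(r,R\nu)$ and has rank at most five. Theorem 1(c) applies.

Part (b) follows from Lemmas 3–6 and Theorem 1 with $k=2$. For the lower bound up to a half-turn, apply Theorem 1(b) to both the estimate and its half-turned copy. ∎

In particular, three non-collinear markers need neither a fourth point nor a prior. The spurious solutions almost surely predict the wrong quadratic variation for the bearing rates.

## V. Estimator Design

The estimator repeatedly converts noisy samples of a function into slower noisy samples of its bracket. The main point is to find a class of noise that this operation preserves.

Work under $P^*$, conditionally on the trajectory up to time $s$, and let $\mathcal F_t$ include the past of $W$ and $B$. Brackets are computed with the extended matrix $LL^\top$. The resulting $\Phi_j$ belong to $C_b^\infty$ and agree with the original ones on $U$. In this section, $O(\cdot)$ denotes a bound in every $L^p$, $p<\infty$, uniformly over the time grid.

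On a grid $t_j$ of spacing $\Delta$ ending at $T$, put $\xi_j=(W_{t_{j+1}}-W_{t_j})/\sqrt\Delta$. A *$\Delta$-record* of $F\in C_b^\infty$ is a sequence $Z_j$, computed from the increments of $Y$ on $[t_j,t_{j+1}]$, such that

$$
Z_j=F(x_{t_j})+\zeta_j+O(\Delta^{1/2}). \tag{10}
$$

The noise $\zeta_j$ must be $\mathcal F_{t_{j+1}}$-measurable and satisfy

$$
\zeta_j=O(1),\qquad \mathbb E[\zeta_j\mid\mathcal F_{t_j}]=0,\qquad \mathbb E[\zeta_j\xi_j^\top\mid\mathcal F_{t_j}]=0. \tag{11}
$$

It need not be Gaussian or independent, and its variance need not be known. For $\Delta=\varepsilon^2$, the quotients $(Y_{t_{j+1}}-Y_{t_j})/\Delta$ form a record of $h$.

Given $\Delta$, set $\ell=\lceil\Delta^{1/(2k)-1}\rceil$, $N=(2k+2)\ell$, and $\Delta'=N\Delta$. Then

$$
(\Delta')^k\asymp\Delta^{1/2},\qquad (\Delta')^{k-1/2}\asymp N^{-1/2}. \tag{12}
$$

**Lemma 7.** *Rules depending only on $k$ and $\Delta$ turn a $\Delta$-record of $F$ into*

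*(i) estimates of the $i$th time derivative of $F(x_t)$ at $T$, with error $O((\Delta')^{k-i-1/2})$, for $0\le i<k$;*

*(ii) a $\Delta'$-record of $(F,\Gamma(F,F))$.*

*Proof.* Consider a block of $N$ samples, indexed from zero. Let $\mathcal P$ be the Taylor polynomial of degree $k-1$ of $F(x_t)$ at $t_0$. Put $S_t=DF(x_t)L(x_t)$ and $S=S_{t_0}$, so that $SS^\top=\Gamma(F,F)(x_{t_0})$.

The drift of $F(x_t)^{(k-1)}$ is $O(1)$, and $S_t-S=O(|t-t_0|^{1/2})$. On the block, therefore,

$$
F(x_t)=\mathcal P(t)+S\int_{t_0}^t\frac{(t-u)^{k-1}}{(k-1)!}\,dW_u+O((\Delta')^k).
$$

Replacing the integral by its left-endpoint sum costs $O(\Delta)$. Hence (10) and (12) give

$$
Z_i=\mathcal P(t_i)+\Delta^{k-1/2}\sum_{j<i}\frac{(i-j)^{k-1}}{(k-1)!}\,S\xi_j+\zeta_i+O(\Delta^{1/2}). \tag{13}
$$

*Part (i).* Fit a polynomial of degree $k-1$ to the last block by least squares. Its $i$th derivative at $T$ is a linear combination of the samples with weights $O((\Delta')^{-i}/N)$, and it is exact for $\mathcal P$. By Burkholder's inequality, the $\zeta_j$ contribute $O((\Delta')^{-i}N^{-1/2})$. The other terms of (13) contribute $O((\Delta')^{k-i-1/2})$, as does the difference between $\mathcal P^{(i)}(T)$ and the true derivative. Now use (12).

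*Part (ii).* The first sample of each block is a $\Delta'$-record of $F$. To obtain the bracket, define

$$
\alpha_i=N^{-1/2}(-1)^{k-l}\binom kl\qquad\text{for }2l\ell\le i<(2l+1)\ell,\quad 0\le l\le k,
$$

and $\alpha_i=0$ otherwise. Put $\alpha'_i=\alpha_{i-\ell}$. These weights have disjoint supports, and both annihilate polynomials of degree less than $k$. Since $\sum|\alpha_i|=O(\sqrt N)$, equation (13) gives

$$
\sum_i\alpha_iZ_i=\sum_j\mu_j+O\big((\Delta')^{1/2}\big),\qquad \mu_j=\gamma_jS\xi_j+\alpha_j\zeta_j, \tag{14}
$$

where

$$
\gamma_j=\Delta^{k-1/2}N^{-1/2}(2\ell)^{k-1}\sum_{i=0}^{\ell-1}\beta\Big(\frac{j-i}{2\ell}\Big).
$$

Here $\beta(t)=\sum_l(-1)^{k-l}\binom kl(l-t)_+^{k-1}/(k-1)!$ is the cardinal B-spline. It is bounded, nonnegative, and positive on $(0,k)$. The same expansion holds for $\alpha'$, with $\gamma'_j=\gamma_{j-\ell}$ and corresponding increments $\mu'_j$.

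By (12), all $\gamma_j,\gamma'_j$ are $O(N^{-1/2})$. Both are at least a positive constant times $N^{-1/2}$ for $3\ell/2\le j<2\ell$. Thus the known number $\kappa=\sum_j\gamma_j\gamma'_j$ is bounded away from zero. Define the new sample by

$$
Z'=\kappa^{-1}\Big(\sum_i\alpha_iZ_i\Big)\Big(\sum_i\alpha'_iZ_i\Big)^\top. \tag{15}
$$

The martingale sums in (14) are $O(1)$. Hence $Z'=SS^\top+\zeta'+O((\Delta')^{1/2})$, where

$$
\zeta'=\kappa^{-1}\Big(\sum_j\mu_j\Big)\Big(\sum_j\mu'_j\Big)^\top-SS^\top=O(1).
$$

By (11) and $\alpha_j\alpha'_j=0$,

$$
\mathbb E[\mu_j(\mu'_j)^\top\mid\mathcal F_{t_j}]=\gamma_j\gamma'_jSS^\top .
$$

It follows that $\mathbb E[\zeta'\mid\mathcal F_{t_0}]=0$.

It remains to arrange orthogonality to $\xi'=\sum_j\xi_j/\sqrt N$. Consider scalar components of the three martingale difference sequences $\mu_j$, $\mu'_j$, and $\xi_j/\sqrt N$. By (11), the conditional covariance of any two different sequences is $\mathcal F_{t_0}$-measurable. Expand the product of their three sums and condition on $\mathcal F_{t_0}$.

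A term whose largest index occurs once has mean zero. If that index occurs exactly twice, conditioning at that index leaves an $\mathcal F_{t_0}$-measurable factor times an earlier martingale difference. Such a term also has mean zero. The $N$ diagonal terms are each $O(N^{-3/2})$.

With $\zeta'$ listed as a vector, this proves

$$
A:=\mathbb E[\zeta'(\xi')^\top\mid\mathcal F_{t_0}]=O(N^{-1/2})=O\big((\Delta')^{1/2}\big).
$$

The noise $\zeta'-A\xi'$ satisfies (11), and $A\xi'$ is absorbed in the remainder of (10). ∎

*Proof of Theorem 1(a).* Start with $\Delta=\varepsilon^2$. Apply Lemma 7(ii) $j$ times and then Lemma 7(i). This gives an estimate $\widehat\Phi_j$ from a terminal window of length $\asymp\tau_j$, with

$$
\widehat\Phi_j-\Phi_j(q_T)=O_P\big(\tau_j^{k-1/2}\big). \tag{16}
$$

For $k\ge2$, it also estimates the time derivative with error $O_P(\tau_j^{k-3/2})$. The rules do not depend on the chart or on $s$, so Lemma 2 gives these bounds under the original law.

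Fix compact sets $K_1\subset K_2\subset\cdots$ with union $Q$, and put $\eta=\tau_{d+1}^{1/4}$. Take the first $i$ for which

$$
\mathcal C=\{q\in K_i:\ |\Phi_{d+1}(q)-\widehat\Phi_{d+1}|\le\eta\}
$$

is nonempty. Let $\hat q$ be a measurable minimizer of $|\Phi_d-\widehat\Phi_d|$ on $\mathcal C$. If no such $i$ exists, return a fixed point.

By Lemma 2, the conclusion of Lemma 1 holds at $q_T$ almost surely. Fix such a value of $q_T$. Let $K_{i_0}$ be the first compact set meeting its $\Phi_{d+1}$-fiber; the intersection is finite. By (16), $|\widehat\Phi_{d+1}-\Phi_{d+1}(q_T)|\le\eta$ with probability tending to one.

On this event, and for $\eta$ below a threshold depending only on $q_T$, compactness gives $i=i_0$. The set $\mathcal C$ then contains the finite intersection and lies in small neighborhoods of its points, on each of which $\Phi_d$ is bi-Lipschitz. For one such point $q'=\varphi(q_T)$, minimality gives

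$$
|\hat q-q'|\le C(q_T)\,|\Phi_d(\hat q)-\Phi_d(q_T)|\le2C(q_T)\,|\widehat\Phi_d-\Phi_d(q_T)| .
$$

Since $C(q_T)$ is finite and independent of $\varepsilon$, (16) proves the configuration bound.

Finally, let $\hat v\in T_{\hat q}Q$ be the least-squares solution of $D\Phi_d(\hat q)v=\widehat{\dot\Phi}_d$. The vector $D\varphi(q_T)\dot q_T$ solves the exact equation at $q'$, where $D\Phi_d$ is injective. Its distance from $\hat v$ is therefore $O_P(\tau_d^{k-3/2})+O_P(|\hat q-q'|)$. ∎

## VI. Indistinguishable Trajectories

The lower bound constructs a second trajectory with the same measurements and nearly the same law. Its deepest coordinates are pushed away from the truth, while feedback at successively faster time scales holds the other coordinates in place.

*Proof of Theorem 1(b).* Near a regular point, choose coordinate blocks $x=(x_0,\dots,x_d)$ such that $(x_0,\dots,x_j)$ consists of $\rho_j$ independent components of $\Phi_j$. On a small box, $\Phi_j$ depends only on these blocks. In particular, $h$ depends only on $x_0$.

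Let $L_j$ be the $j$th block row of $L$. Cholesky factorization computes it from the brackets of $x_0,\dots,x_j$, which are entries of $\Phi_{j+1}$. Therefore

$$
L_j\text{ depends only on }x_0,\dots,x_{j+1}\qquad(j<d). \tag{17}
$$

Coordinatewise saturation preserves these properties. Work under $P^*$.

**Step 1: the second trajectory.** Put $\tau=\tau_d$, and fix $\theta\in(0,1]$ and a unit vector $\nu$ in the last block. Let $x'=x$ until time $T-\tau$. Afterwards, let

$$
d(x')^{(k-1)}=L(x')\,dW+w\,dt,\qquad e=x'-x,
$$

where

$$
w_d=\theta\tau^{-1/2}\nu,\qquad w_j=-\sum_{i=1}^k\binom ki\tau_j^{-i}e_j^{(k-i)}\quad(j<d).
$$

The coupled equations are globally Lipschitz. Define the finite numbers

$$
M_j=\sup_{T-\tau\le t\le T}\mathbb E\big(|e_0(t)|^2+\dots+|e_j(t)|^2\big).
$$

Below, $C$ is independent of $\theta$ and of small $\varepsilon$.

For $j<d$, the error $e_j$ is the convolution of $(L_j(x')-L_j(x))\,dW$ with the kernel $u^{k-1}\exp(-u/\tau_j)/(k-1)!$. By (17) and Itô's isometry,

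$$
\mathbb E|e_j^{(i)}|^2\le C\tau_j^{2(k-i)-1}M_{j+1}\qquad(0\le i<k).
$$

Both $\tau_j$ and $M_j$ are nondecreasing in $j$. Hence

$$
M_j\le C\tau_j^{2k-1}M_{j+1},\qquad \mathbb E|w_j|^2\le CM_{j+1}/\tau_j\qquad(j<d). \tag{18}
$$

In the last block, direct integration gives

$$
\mathbb E\left|e_d^{(i)}(t)-\theta\tau^{-1/2}\frac{(t-T+\tau)^{k-i}}{(k-i)!}\,\nu\right|^2\le C\tau^{2(k-i)-1}M_d. \tag{19}
$$

Combining (18) and (19) yields $M_d\le C\tau^{2k-1}(\theta^2+M_d)$. Thus $M_d\le C\theta^2\tau^{2k-1}$ for small $\varepsilon$. By (5) and (18),

$$
\frac{M_j}{\tau_j^{2k}}\le C\,\frac{M_{j+1}}{\tau_j}=C\,\frac{M_{j+1}}{\tau_{j+1}^{2k}} .
$$

Descending from $j=d$ gives

$$
M_j/\tau_j^{2k}\le C\theta^2/\tau\qquad(0\le j\le d). \tag{20}
$$

**Step 2: comparison of laws.** Set

$$
W'=W+\int L(x')^{-1}w\,dt,\qquad B'=B+\varepsilon^{-1}\int\big(h(x)-h(x')\big)\,dt,
$$

with both integrals starting at $T-\tau$. System (7), driven by $(W',B')$, produces the trajectory $x'$ and exactly the same measurement $Y$.

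The output $h$ depends only on $x_0$, and $\varepsilon^2=\tau_0^{2k}$. Therefore (18) and (20) give

$$
\mathbb E\int_{T-\tau}^T\Big(|L(x')^{-1}w|^2+\varepsilon^{-2}|h(x')-h(x)|^2\Big)dt\le C\theta^2 .
$$

By (6) and Pinsker's inequality, the laws of $(x,Y)$ and $(x',Y)$ differ by at most $C\theta$ in total variation. This remains true when the trajectory before time $s$ is included.

**Step 3: separation.** Since $M_d\to0$, equation (19) implies

$$
\tau^{-(k-i-1/2)}e_d^{(i)}(T)\longrightarrow\frac{\theta\,\nu}{(k-i)!}\quad\text{in probability}. \tag{21}
$$

Fix an integer $J$. Construct trajectories $x^1,\dots,x^J$ from the same noises, with amplitudes $\theta/J,2\theta/J,\dots,\theta$. Let $\iota$ be the inverse chart, and let

$$
\mathcal A=\{x_T\in U,\ |\hat q-\iota(x_T)|\le c_\varepsilon\tau^{k-1/2}\}.
$$

Let $\mathcal A_l$ be the same event with $x^l$ in place of $x$. Step 2 gives $P^*(\mathcal A_l)\ge P^*(\mathcal A)-C\theta$.

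The estimate $\hat q$ is the same in all these events, and $\iota$ is bi-Lipschitz on $U$. By (21), their pairwise intersections have probabilities tending to zero. Hence

$$
\limsup_{\varepsilon\to0}P^*(\mathcal A)\le1/J+C\theta .
$$

Letting $J\to\infty$ and $\theta\to0$, and applying Lemma 2, proves the configuration bound.

For the velocity $D\iota(x_T)\dot x_T$, use (21) with $i=1$. The coordinate velocities are separated by order $\tau^{k-3/2}$, whereas the positions differ by only $O_P(\tau^{k-1/2})$. The embedded velocities are therefore separated by order $\tau^{k-3/2}$, and the same argument applies. Replacing $\iota$ by $\Phi_d\circ\iota$ gives the symmetry-invariant version. ∎

*Proof of Theorem 1(c).* Choose $j\le n$ with $\rho_{j+1}=\rho_j<n$. Near a regular point, take coordinates $(x_o,x_u)$, where $x_o$ consists of $\rho_j$ independent components of $\Phi_j$. Both $h$ and $\Gamma(x_o,x_o)$ depend only on $x_o$. So does the first block row of $L$.

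Apply the constant push $\theta\tau^{-1/2}\nu$ to $x_u$ and no input to $x_o$. Pathwise uniqueness gives $x'_o=x_o$, so $h(x')=h(x)$ exactly. The entropy cost is at most $C\theta^2$, and (19) and (21) hold for the block $x_u$, for any choice of $\tau\to0$. One may assume $c_\varepsilon>0$. Step 3 with $\tau^{k-1/2}=\sqrt{c_\varepsilon}$ completes the proof. ∎

## VII. Example

The target in [1] has markers at the origin and at the four points $(\pm1,\pm1,0)$, and its filter assumes isotropic process noise. Take the origin as the center of mass, and suppose that the motion follows this noise model. Every line through the origin is then blind.

By Theorem 2, any three non-collinear markers give pose error of order $\varepsilon^{3/4}$. Two adjacent corners give order $\varepsilon^{3/16}$. No consistent pose estimator exists for a single marker, for two opposite corners, or for all three markers on a diagonal. The widest pair of markers is thus worse than the adjacent pairs.

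If the angular noise comes instead from isotropic torques on a body with three distinct moments of inertia, only two axes are blind. Almost any single marker then gives order $\varepsilon^{3/64}$.

The exponents show the cost of a missing marker. Halving the error scale requires reducing $\varepsilon^2$ by a factor of about $6.3$ with three markers, $1.6\times10^3$ with two, and $7\times10^{12}$ with one.

## VIII. Conclusion

For analytic systems with known nondegenerate white forcing in the highest derivative, a finite rank test determines the small-noise filtering exponent, up to discrete symmetries. For the rigid body model (1), it classifies every marker layout. One or two markers can determine the full pose and velocity, but no estimator can match the three-marker rate with them.

The results are asymptotic and hold in probability at a fixed time. They do not give optimal constants or mean-square errors, which may be affected by rare passages near singular poses. The upper bounds also require the forcing to be white with known covariance. Unknown covariances, degenerate forcing, and recursive implementations of (15) are left for future work.
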